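# The Value of Randomization in Confounded Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marmarelis et al. [2025] constrain hidden confounding through a norm on action trajectories and plan deterministically against the resulting bound. We ask how much more reward can be guaranteed from the same world model. We assume bounded rewards, a finite horizon $d$, and logged trajectories that are Lipschitz functions of Gaussian noise. Two resources decide the answer: the number $N$ of plans over which the controller randomizes, and the number $k$ of potential outcomes that a strengthened sensitivity model constrains jointly. If either equals one, the best fixed plan cannot be beaten. In general, the minimax value is that of an $N$-point quantization problem, up to an explicit error. For white Gaussian logs, the root-mean-square norm and sensitivity parameter $\Gamma$, the error is at most $(d^{-1/2}+k^{-1/2})\log\Gamma$. A construction shows that this order is optimal whenever it is below one. For i.i.d. logs and two classes of order-invariant rewards, the value converges as $d,k\to\infty$ to a rate–distortion formula in the random bits spent per step. In one example, a few bits per step raise the guarantee from almost zero to almost one.

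## 1 INTRODUCTION

A world model fitted to logged trajectories can mislead a planner if the logging policy reacted to hidden state. Marmarelis et al. [2025] handle this by penalizing a plan $\pi$ according to its distance from the logged trajectory $\Pi$. Their controller averages over $\Pi$ and selects the plan with the best reward bound. We study how far that guarantee can be improved.

When logs are long and noisy, every fixed plan is far from nearly all of them, so even an on-policy plan pays for the logging noise. A controller could avoid this cost if it saw the trajectory that the logging policy was about to play. We show that a *simulated* trajectory, independent of the environment, serves almost as well, provided that the sensitivity model constrains enough potential outcomes jointly. Writing $c(\alpha,\pi)$ for the worst-case reward of plan $\pi$ given $\Pi=\alpha$, the attainable guarantee moves from

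$$\sup_\pi\ \mathbb E\,c(\Pi,\pi)\qquad\text{to approximately}\qquad\mathbb E\,\sup_\pi\ c(\Pi,\pi).$$

| Random bits per step | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Separate constraints ($k=1$) | 0.009 | 0.009 | 0.009 | 0.009 |
| Joint constraints ($k\to\infty$) | 0.009 | **0.442** | **0.914** | **0.962** |

*Table 1. Long-horizon limits of the minimax success probability for the world model of Corollary 6 with $\log\Gamma=8$. Every fixed plan has the same sharp bound in both rows.*

**Contributions.** For bounded rewards and Gaussian-driven logs (Definition 3), we show that the sharp bound of any randomized planner is an optimal-transport value, up to an explicit error (Theorem 2). This gives the minimax value for every budget of plans, to the same accuracy (Theorem 3). For white Gaussian logs, we construct a confounder that harms all plans at once. It shows that the error has the optimal order, and that on the order of $\log^2\Gamma$ potential outcomes must be constrained jointly (Theorem 4). We then compute exact long-horizon values for two classes of world models with i.i.d. logs (Theorem 5). The gains require a stronger assumption than Definition 4 of Marmarelis et al. [2025], and Lemma 1 shows that some strengthening is unavoidable.

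## 2 BACKGROUND

A sharp bound for each plan describes one worst-case environment per plan. A randomized controller faces a single environment, which must be bad for many plans simultaneously. Our question is how bad that environment can be.

**Motivating example.** A trader's logs contain noisy order schedules, and the world model recommends a slightly larger average order. A smooth schedule with that average resembles none of the logs, so its bound is poor. The trader could instead simulate a noisy schedule and shift it. Each schedule produced this way also has a poor bound. Under a joint sensitivity model, however, no single market can make most of them fail.

### 2.1 MODEL PREDICTIVE CONTROL

The minimax problem of Marmarelis et al. [2025, §4] lets the uncertainty be chosen after the action, which leaves no role for randomization. Here the environment may depend on the controller but not on its coin flips. Randomization is known to help against ambiguity [Delage et al., 2019], and games with limited randomness have been studied by Neyman and Okada [2000]. We quantify both effects for confounded planning.

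### 2.2 CAUSAL INFERENCE

Under the marginal sensitivity model, the bounds for different treatments can be attained simultaneously [Dorn and Guo, 2023], and this persists over two periods [Tan, 2023]. For continuous treatments, distance-dependent constraints have been placed on one potential outcome at a time [Marmarelis et al., 2023], on counterfactual means [Junzhe Zhang, 2026], and on the confounder itself [Rosenbaum, 1989, Jeffrey Zhang, 2025, Dalal and Tchetgen Tchetgen, 2025].

The closest work is Levis et al. [2024]. They obtain optimal-transport bounds for policies that observe the *natural value* of treatment, which here is the trajectory that the logging policy would have played. In their models, a purely stochastic policy receives only the independent coupling. We show that, under joint constraints and in high dimension, a purely stochastic policy receives nearly the optimal coupling and essentially no more.

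### 2.3 PRIVACY AND INFORMATION THEORY

A likelihood-ratio constraint on the hidden state is formally metric differential privacy [Chatzikokolakis et al., 2013]. Private outputs are known to depend only weakly on inputs with independent coordinates [Dwork et al., 2015]. Our argument must work with only $k$-wise marginals, even when exponentially many plans are in use. It combines the Maurey–Pisier rotation [Pisier, 1986] with a correlation bound in the spirit of fingerprinting [Bun et al., 2014]. Our construction adapts the noise of Hardt and Talwar [2010]. The link between random bits, transport distances and rate–distortion theory is due to Steinberg and Verdú [1996].

## 3 THEORY

Fix the observed history and suppress it. Actions lie in a closed convex subset $\mathcal A$ of a Euclidean space, and plans lie in $\mathcal T=\mathcal A^d$. The total discounted reward $Y$ lies in $[0,1]$. Given a norm $\|\cdot\|$ and $\Gamma>1$, put
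$$\lambda=\log\Gamma,\qquad\rho(\alpha,\pi)=\lambda\|\alpha-\pi\|.$$
The Euclidean norm is written $|\cdot|$.

### 3.1 HIDDEN CONFOUNDING

**Definition 1 (World Model and System).** *A world model consists of the law $p$ of $\Pi$ and the distribution functions $F_\pi$ of $Y$ given $\Pi=\pi$, assumed weakly continuous in $\pi$. A compatible system consists of a hidden variable $S$, with law $K_\alpha$ given $\Pi=\alpha$, and a measurable function $r$ with values in $[0,1]$. Its potential outcomes are $Y(\pi)=r(S,\pi)$, and $Y(\pi)\sim F_\pi$ under $K_\pi$ for every $\pi$.*

In a partially observable Markov decision process (POMDP), $S$ collects the initial hidden state and the environment's noise. Write $Q(\alpha,\pi)=\mathbb E[Y(\pi)\mid\Pi=\alpha]$. A *planner* is a law $q$ on $\mathcal T$. It draws a plan independently of $S$ and earns
$$V(q)=\iint Q(\alpha,\pi)\,p(d\alpha)\,q(d\pi).$$

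### 3.2 SENSITIVITY ANALYSIS

**Definition 2 (Order-$k$ Model).** *A compatible system belongs to $\mathcal M_k$ if*
$$K_\alpha(E)\le e^{\rho(\alpha,\alpha')}K_{\alpha'}(E)\qquad\text{for all }\alpha,\alpha'\in\mathcal T,\tag{1}$$
*whenever the event $E$ is determined by at most $k$ potential outcomes. It belongs to $\mathcal M_\infty$ if (1) holds for all events determined by $S$. The sharp bound of a planner is $V_k(q)=\inf_{\mathcal M_k}V(q)$.*

These classes shrink as $k$ grows. The class $\mathcal M_1$ is the normed form of the δMSM constraint of Marmarelis et al. [2023]. Comparing $\alpha$ with $\pi$ in (1) shows that its systems satisfy Definition 4 of Marmarelis et al. [2025] with parameter at most $\Gamma$. The class $\mathcal M_\infty$ is the normed form of the model of Jeffrey Zhang [2025].

**Definition 3 (Gaussian-Driven Logs).** *The logs are $(n,\varepsilon)$-Gaussian-driven if $p$ is the law of $\phi(Z)$, where $Z\sim\mathcal N(0,I_n)$ and $\phi:\mathbb R^n\to\mathcal T$ satisfies $\rho(\phi(z),\phi(z'))\le\varepsilon|z-z'|$. We then put*
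$$\delta_k=\varepsilon\big(1+\sqrt{n/k}\big),\qquad\delta_\infty=\varepsilon.$$

This is a condition on the observable law alone. It covers Gaussian processes, independent uniform actions on a box, and Lipschitz generative models. The *white Gaussian setting* has $\mathcal A=\mathbb R$, $p=\mathcal N(0,I_d)$ and the root-mean-square norm $\|x\|=|x|/\sqrt d$. There,
$$\varepsilon=\lambda d^{-1/2},\qquad\delta_k=\lambda\big(d^{-1/2}+k^{-1/2}\big).$$

### 3.3 PARTIAL IDENTIFICATION

Let $\Lambda$ be the distribution function of the Laplace density $e^{-|x|}/2$. Define
$$G_\pi(t)=\int_0^1\Lambda\big(\Lambda^{-1}(1-F_\pi(y))-t\big)\,dy,\qquad c(\alpha,\pi)=G_\pi(\rho(\alpha,\pi)).$$
Thus $G_\pi(0)$ is the predicted reward. The function $G_\pi$ is nonincreasing and $\frac12$-Lipschitz, and $c$ is continuous by dominated convergence.

The following baseline is elementary. Its first part is the group-privacy calculation that leads to the Laplace curve [Dong et al., 2022].

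**Lemma 1 (Baseline).** *Every system in $\mathcal M_1$ has $Q\ge c$, and some system in $\mathcal M_1$ has $Q=c$. Hence $V_1(q)=\int c\,d(p\otimes q)$. A fixed plan $\pi$ has sharp bound $\mathbb E\,c(\Pi,\pi)$ under every $\mathcal M_k$, $1\le k\le\infty$.*

Joint constraints therefore do nothing for fixed plans. For randomized planners, they replace the independent coupling by the best one. Let
$$W(q)=\sup\Big\{\int c\,dJ:\ J\text{ is a coupling of }p\text{ and }q\Big\}.$$

**Theorem 2 (Transport Bound).** *For $(n,\varepsilon)$-Gaussian-driven logs, every planner $q$ and every $1\le k\le\infty$,*
$$W(q)-\delta_k\ \le\ V_k(q)\ \le\ W(q)+\varepsilon.$$

The planner may be singular with respect to $p$, and the confounding bias may be of order one. In the white Gaussian setting with fixed $\Gamma$, both errors vanish as $d,k\to\infty$, however slowly $k$ grows.

## 4 MINIMAX CONTROL

Let $V_k^*(N)$ be the supremum of $V_k(q)$ over planners supported on at most $N$ plans, with $N=\infty$ meaning all planners. A seed of $b$ bits selects among at most $2^b$ plans. Conversely, rounding probabilities lets $\lceil\log_2(N/\eta)\rceil$ bits simulate any law on $N$ plans within total variation $\eta$. Define
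$$U_N=\sup_{\mathcal C\subseteq\mathcal T,\ |\mathcal C|\le N}\mathbb E\max_{\pi\in\mathcal C}c(\Pi,\pi),\qquad U_\infty=\mathbb E\sup_{\pi\in\mathcal T}c(\Pi,\pi).$$

**Theorem 3 (Minimax Value).** *For all $1\le k,N\le\infty$, we have $V_1^*(N)=V_k^*(1)=U_1$. For $(n,\varepsilon)$-Gaussian-driven logs,*
$$U_N-\delta_k\ \le\ V_k^*(N)\ \le\ U_N+\varepsilon.$$

The next result shows that both terms of $\delta_k$ are necessary.

**Theorem 4 (Required Order).** *Consider the white Gaussian setting.*

*(a) There is a universal $c_0>0$ with the following property. If every $F_\pi$ is Bernoulli$(\frac12)$, then $U_\infty=\frac12$, and for all $d$, $k$ and $\Gamma$ there is one system in $\mathcal M_k$ in which every plan earns at most*
$$U_\infty-c_0\min\{1,\delta_k\}.$$

*(b) Suppose that rewards are binary, with success probabilities at most $1-\eta$ for a fixed $\eta>0$. Along any sequence with $d\to\infty$ and $\min(k,d)/\log^2\Gamma\to0$, we have $V_k^*(\infty)\to0$.*

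If instead $\min(k,d)/\log^2\Gamma\to\infty$, Theorem 3 gives $V_k^*(\infty)-U_\infty\to0$. The transition thus occurs at $\min(k,d)\asymp\log^2\Gamma$.

**Feedback.** These values also limit feedback controllers, when the worst case ranges over POMDPs with the given $(p,F)$. Indeed, every system can be realized as follows. The state stores $S$ and the past actions, and the observation is only the clock. The reference policy samples the next coordinate of $\Pi$ given $S$ and the past actions. The reward $r$, divided by its discount factor, is paid at the last step. Conditioning on past actions only restricts the trajectories in (1), so the constraint holds at later histories too.

All these POMDPs have the same observable law, and none reveals anything about $S$ before the last action. A feedback controller therefore acts in all of them as one planner, supported on at most $N$ plans if its seed takes $N$ values. In particular, the deterministic controller of Marmarelis et al. [2025] guarantees at most $U_1$ under every $\mathcal M_k$. Under their Definition 4 alone, no controller guarantees more than $U_1$.

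### 4.1 IMPLEMENTATION

**Algorithm 1: Planning against one simulated log**

*Input:* world model $(p,F)$, parameter $\Gamma$, finite set of plans $\mathcal C$.

1. Draw one trajectory $\alpha\sim p$.
2. Choose $\pi\in\mathcal C$ maximizing $c(\alpha,\pi)$.
3. Execute $\pi$ to the end of the horizon.

By Theorem 2, this guarantees $\mathbb E\max_{\pi\in\mathcal C}c(\Pi,\pi)-\delta_k$ under $\mathcal M_k$. A suitable $\mathcal C$ comes arbitrarily close to the lower bound of Theorem 3. Using a single draw matters: averaging $c(\alpha,\pi)$ over many draws before maximizing leads back to the objective of $U_1$.

## 5 EXAMPLES

For i.i.d. logs, source coding evaluates $U_N$. For a family of reward laws $F^\nu$ that does not depend on $d$, define $G^\nu$ from $F^\nu$ as in §3.3.

**Theorem 5 (Value of Random Bits).** *Fix $\Gamma>1$ and $R\ge0$, and use the root-mean-square norm. Let $N=\lceil2^{Rd}\rceil$, and let $d\to\infty$ and $k\to\infty$ at any relative speed.*

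*(a) In the white Gaussian setting, suppose that $F_\pi=F^{\bar\pi}$ depends weakly continuously on the average action $\bar\pi$. Then*
$$\lim V_k^*(N)=\lim U_N=\sup_{\mu\in\mathbb R}G^\mu\Big(\lambda\sqrt{\mu^2+4^{-R}}\Big).$$

*(b) Let $\mathcal A$ be compact. Let the logged actions be i.i.d. with a law $p_1$ that is a Lipschitz image of a finite-dimensional Gaussian. Suppose that $F_\pi=F^{\hat\pi}$ depends weakly continuously on the empirical distribution $\hat\pi$ of the plan's actions. Then*
$$\lim V_k^*(N)=\lim U_N=\max\Big\{G^{\operatorname{law}(B)}\Big(\lambda\sqrt{\mathbb E|A-B|^2}\Big):\ A\sim p_1,\ I(A;B)\le R\Big\},$$
*where $B$ takes values in $\mathcal A$ and mutual information is in bits.*

Each random bit thus buys one bit of mutual information with a logged action that the controller never sees. The gain can be almost the entire reward range.

**Corollary 6 (Separation).** *In the white Gaussian setting, let rewards be binary with success probability*
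$$\Lambda(\lambda/2)\,\min\{1,\max\{0,\lambda\bar\pi\}\}.$$
*The limit in Theorem 5(a) equals*
$$\Lambda\Big(\lambda/2-\sqrt{1+\lambda^24^{-R}}\Big).$$
*In that limit, imitating the logs ($q=p$) guarantees $0$, and deterministic controllers guarantee at most $\frac12\Gamma^{-1/2}$. For $\Gamma\ge e$, spending $\log_2\log\Gamma$ bits per step guarantees at least $1-3\Gamma^{-1/2}$.*

## 6 DISCUSSION

The models $\mathcal M_k$ agree on the sharp bound of every fixed plan, yet their minimax values can differ by almost one. Sharpness for each plan therefore does not settle the control problem. An analyst who believes the continuity constraint for the hidden state can lose a great deal by retaining only its consequences for single outcomes.

### 6.1 FUTURE WORK

The optimal constant in the $k^{-1/2}$ term remains open. It would also be useful to extend Theorem 2 to discrete actions, such as tokens.

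### 6.2 LIMITATIONS

Our positive results concern plans executed to the end of a finite horizon, with an exact world model. In a particular environment with informative observations, feedback may earn more, and we do not characterize that value. We make no claim that a good set $\mathcal C$ can be found or searched efficiently. As with other sensitivity models, the logs cannot verify $\mathcal M_k$.

## 7 CONCLUSION

For Gaussian-driven logs, the guarantee available from a confounded world model is the quantization value $U_N$, up to the error $\delta_k$. Improving on the best fixed plan requires both randomization and joint constraints on counterfactuals. Together they can recover almost all of the reward that deterministic planning gives up.

## A PROOFS

Throughout, $L$ is an independent standard Laplace variable and $F_\pi^{-1}$ is the quantile function. By symmetry of $L$ and integration of tail probabilities,
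$$G_\pi(t)=\mathbb E\,F_\pi^{-1}(\Lambda(L-t)).$$

For a function $h$ that is 1-Lipschitz with respect to $\rho$, define the *Laplace system*
$$S=h(\Pi)+L,\qquad Y(\pi)=F_\pi^{-1}\big(\Lambda(S-h(\pi))\big).$$
It is compatible because $\Lambda(L)$ is uniform. It belongs to $\mathcal M_\infty$ because the Laplace log-density is 1-Lipschitz. It satisfies
$$Q(\alpha,\pi)=G_\pi\big(h(\pi)-h(\alpha)\big).\tag{2}$$

We also use a small-ball bound. For $Z\sim\mathcal N(0,I_n)$, $x\in\mathbb R^n$, $t>0$ and $0<\eta\le1$,
$$\mathbb P\big(|Z-x|\le t\sqrt n,\ |Z|^2\ge(1-\eta)n\big)\le\big(te^{\eta/2}\big)^n.\tag{3}$$
Indeed, on this event the right side bounds the ratio of the $\mathcal N(0,I_n)$ density to the $\mathcal N(x,t^2I_n)$ density.

### A.1 LEMMA 1

*Proof.* Fix $\pi$ and $y$, and let $v(\alpha)=K_\alpha(Y(\pi)>y)$. If $v$ takes the value $0$ or $1$, it is constant by (1). Otherwise $\log v$ and $\log(1-v)$ are both 1-Lipschitz for $\rho$.

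Now $\Lambda^{-1}(v)$ equals $\log(2v)$ for $v\le\frac12$ and $-\log(2(1-v))$ for $v\ge\frac12$. Splitting a segment, if necessary, at a point where $v=\frac12$ shows that $\Lambda^{-1}(v)$ is 1-Lipschitz. In all cases,
$$v(\alpha)\ge\Lambda\big(\Lambda^{-1}(1-F_\pi(y))-\rho(\alpha,\pi)\big).$$
Integrating over $y$ gives $Q\ge c$.

Next take $S=(\Pi,L)$ and $Y(\pi)=F_\pi^{-1}(\Lambda(L-\rho(\Pi,\pi)))$. This system is compatible and has $Q=c$. Each single outcome is a function of a Laplace variable whose location is 1-Lipschitz in $\Pi$, so the system lies in $\mathcal M_1$.

Finally, for a fixed plan $\pi$, the Laplace system with $h=-\rho(\cdot,\pi)$ lies in $\mathcal M_\infty$ and has $Q(\cdot,\pi)=c(\cdot,\pi)$ by (2). □

### A.2 THEOREM 2

*Proof of the lower bound.* It suffices to treat finite $k$, because $\mathcal M_\infty\subseteq\mathcal M_k$ and $\delta_k\to\delta_\infty$. Fix a system in $\mathcal M_k$ and a coupling $J$ of $p$ and $q$. Put $f(z,\pi)=Q(\phi(z),\pi)$. By (1), $f$ is $\varepsilon$-Lipschitz in $z$.

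Let $Z,Z'$ be independent standard Gaussians in $\mathbb R^n$, and draw $\pi$ from $J(\cdot\mid\phi(Z))$ with fresh randomness. By Lemma 1 and independence,
$$\mathbb Ef(Z,\pi)\ge\int c\,dJ,\qquad\mathbb Ef(Z',\pi)=V(q).\tag{4}$$
We show that these two expectations differ by at most $\delta_k$.

*Step 1: rotation.* For $0\le\theta\le\theta_0=\arccos0$, put
$$x_\theta=Z\cos\theta+Z'\sin\theta,\qquad\beta_\theta=-Z\sin\theta+Z'\cos\theta.$$
These are independent standard Gaussians, and $Z=x_\theta\cos\theta-\beta_\theta\sin\theta$. For $\theta>0$, the vector $x_\theta$ has a density given $(Z,\pi)$. By Rademacher's theorem, $f(\cdot,\pi)$ is almost surely differentiable at $x_\theta$. Absolute continuity along the arc and Fubini's theorem give
$$\mathbb Ef(Z',\pi)-\mathbb Ef(Z,\pi)=\int_0^{\theta_0}D_\theta\,d\theta,\qquad D_\theta=\mathbb E\langle\nabla f(x_\theta,\pi),\beta_\theta\rangle.\tag{5}$$

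*Step 2: $k$ plans at one point.* Fix $\theta\in(0,\theta_0)$. Let $x,\beta_1,\dots,\beta_k$ be independent standard Gaussians in $\mathbb R^n$. Set $Z_i=x\cos\theta-\beta_i\sin\theta$, and draw each $\pi_i$ from $J(\cdot\mid\phi(Z_i))$ with fresh randomness. Each triple $(x,\beta_i,\pi_i)$ has the law of $(x_\theta,\beta_\theta,\pi)$. Therefore
$$kD_\theta=\mathbb E\sum_{i=1}^k\langle\nabla f(x,\pi_i),\beta_i\rangle.\tag{6}$$

*Step 3: the joint constraint.* Hold $\pi_1,\dots,\pi_k$ fixed. For $\sigma\in\{-1,1\}^k$, define
$$P_z(\sigma)=\int\prod_{i=1}^k\frac{1+\sigma_i(2r(s,\pi_i)-1)}2\,K_{\phi(z)}(ds).$$
These numbers are nonnegative and sum to one, and
$$f(z,\pi_i)=\tfrac12+\tfrac12\sum_\sigma\sigma_iP_z(\sigma).$$
The integrand defining $P_z(\sigma)$ is a nonnegative function of $k$ potential outcomes. So (1) gives $P_z(\sigma)\le e^{\varepsilon|z-z'|}P_{z'}(\sigma)$. Hence $P_z(\sigma)$ is Lipschitz in $z$, and $|\nabla P_z(\sigma)|\le\varepsilon P_z(\sigma)$ wherever the gradient exists.

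Given $(Z_i,\pi_i)_{i\le k}$, the vector $x$ is a nondegenerate Gaussian, because $\sin\theta>0$. All $2^k$ gradients therefore exist at $x$ almost surely, and
$$\Big|\sum_i\langle\nabla f(x,\pi_i),\beta_i\rangle\Big|=\frac12\Big|\sum_\sigma\Big\langle\nabla P_x(\sigma),\sum_i\sigma_i\beta_i\Big\rangle\Big|\le\frac\varepsilon2\max_\sigma\Big|\sum_i\sigma_i\beta_i\Big|.$$

*Step 4: conclusion.* The last maximum is at most $\sqrt k\,\|M\|_{\rm op}$, where $M$ is the matrix with columns $\beta_i$. An $n\times k$ standard Gaussian matrix satisfies $\mathbb E\|M\|_{\rm op}\le\sqrt n+\sqrt k$ [Davidson and Szarek, 2001, Theorem II.13]. Thus (6) gives $|D_\theta|\le\delta_k/2$.

Since $\theta_0<2$, equations (4) and (5) yield $V(q)\ge\int c\,dJ-\delta_k$. Take the supremum over $J$ and the infimum over systems. □

*Proof of the upper bound.* By the Gaussian Poincaré inequality, a function $g$ that is $\ell$-Lipschitz for $\rho$ has $\operatorname{Var}g(\Pi)\le\ell^2\varepsilon^2$. Its mean is therefore within $\ell\varepsilon$ of any median.

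Fix $\eta>0$. Since $c$ is bounded and continuous, Kantorovich duality [Villani, 2009, Theorem 5.10] supplies bounded continuous functions $a,b$ with
$$a(\alpha)+b(\pi)\ge c(\alpha,\pi),\qquad\int a\,dp+\int b\,dq\le W(q)+\eta.$$
Replace $a$ by $\sup_\pi[c(\cdot,\pi)-b(\pi)]$. Both inequalities persist, and $a$ is now $\frac12$-Lipschitz.

Let $v$ be a median of $a(\Pi)$, let $D=\{a\le v\}$, and put $h=\rho(\cdot,D)$. Then $h$ is 1-Lipschitz and $0$ is a median of $h(\Pi)$. It follows that
$$v\le\int a\,dp+\frac\varepsilon2,\qquad\int h\,dp\le\varepsilon.$$
For every plan $\pi$, continuity and monotonicity of $G_\pi$ give
$$G_\pi(h(\pi))=\sup_{\alpha\in D}c(\alpha,\pi)\le v+b(\pi).$$
By (2), the Laplace system for $h$ has $Q(\alpha,\pi)\le v+b(\pi)+h(\alpha)/2$. Integrating gives $V(q)\le W(q)+\eta+\varepsilon$. This system lies in every $\mathcal M_k$, and $\eta$ was arbitrary. □

### A.3 THEOREM 3

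*Proof.* The identities $V_1^*(N)=V_k^*(1)=U_1$ follow from Lemma 1.

If $q$ is supported on a finite set $\mathcal C$, then $W(q)\le\mathbb E\max_{\pi\in\mathcal C}c(\Pi,\pi)$. Equality holds when $q$ is the law of the first maximizer in a fixed ordering of $\mathcal C$. Thus the supremum of $W$ over planners with at most $N$ plans is $U_N$.

For arbitrary planners, $W(q)\le U_\infty$. Exhausting a countable dense subset of $\mathcal T$ by finite sets gives $U_N\uparrow U_\infty$, by continuity of $c$ and monotone convergence. Now take suprema in Theorem 2. □

### A.4 THEOREM 4

*Proof.* Put $j=\min(k,d)$, $\tau=\lambda/(2\sqrt d)$ and $t_0=\sqrt d/8$. Then $\rho(\alpha,\alpha')=2\tau|\alpha-\alpha'|$ and $\tau t_0=\lambda/16$.

*The noise.* Let $\xi=\chi Z'$, where $Z'\sim\mathcal N(0,I_d)$ and $\chi^2$ is an independent chi-squared variable with $j+1$ degrees of freedom. The projection of $\xi$ onto any $j$-dimensional subspace has characteristic function $(1+|u|^2)^{-(j+1)/2}$. This is the characteristic function of the density proportional to $e^{-|x|}$ on $\mathbb R^j$. So every such projection has a 1-Lipschitz log-density.

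Each one-dimensional projection of $\xi$ is symmetric with variance $j+1$. Let $H$ be its distribution function, which is continuous and strictly increasing.

*The system.* With $\Pi,\xi,L$ independent, take $S=(S',S'')$, where
$$S'=\tau\Pi+\xi,\qquad S''=\tau|\Pi|+L.$$
Set $Y(\pi)=F_\pi^{-1}(u_\pi)$, with
$$u_\pi=\begin{cases}H\big(\langle S'-\tau\pi,\ \pi/|\pi|\rangle\big),&|\pi|\ge t_0,\\ \Lambda\big(\tau|\pi|-S''\big),&|\pi|<t_0.\end{cases}$$
Given $\Pi=\pi$, the variable $u_\pi$ is uniform, so the system is compatible.

Any $k$ potential outcomes are functions of $S''$ and of the projection of $S'$ onto a $j$-dimensional subspace containing their plans. These two variables are independent given $\Pi$. Moving $\Pi$ from $\alpha$ to $\alpha'$ changes each log-density by at most $\tau|\alpha-\alpha'|$. Hence the system lies in $\mathcal M_k$.

*Part (a).* Here $\sup_\pi c(\alpha,\pi)=c(\alpha,\alpha)=\frac12$, so $U_\infty=\frac12$. A plan succeeds exactly when $u_\pi>\frac12$.

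Suppose that $|\pi|\ge t_0$, and let $\Phi$ be the standard normal distribution function. Markov's inequality gives $\mathbb P(\chi^2\le4j)\ge\frac12$. The success probability is therefore
$$\mathbb E\,\Phi\Big(\frac{-\tau|\pi|}{\sqrt{\tau^2+\chi^2}}\Big)\le\frac14+\frac12\Phi(-w),\qquad w=\frac{\lambda/16}{\sqrt{\lambda^2/(4d)+4j}}\ge\frac{\min\{1,\lambda/\sqrt j\}}{48}.$$

Suppose that $|\pi|<t_0$. The success probability is at most $\mathbb E\,\Lambda(\tau(t_0-|\Pi|))$. Put $\psi=\frac12(1-e^{-\lambda/16})$. The integrand is at most $\frac12+\psi$ everywhere, at most $\frac12$ when $|\Pi|\ge t_0$, and at most $\frac12-\psi$ when $|\Pi|\ge2t_0$. By (3) with $\eta=1$,
$$\mathbb P(|\Pi|<t_0)\le\sqrt e/8,\qquad\mathbb P(|\Pi|<2t_0)\le\sqrt e/4.$$
So the success probability is at most $\frac12-\psi(1-3\sqrt e/8)\le\frac12-\psi/3$.

In both cases, the loss is at least a universal positive multiple of $\min\{1,\lambda/\sqrt j\}$. Since $\delta_k\le2\lambda/\sqrt j$, part (a) follows.

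*Part (b).* Success now requires $u_\pi>\eta$. By assumption $j=o(\lambda^2)$, and in particular $\lambda\to\infty$.

Chebyshev's inequality gives $H(-\sqrt{(j+1)/\eta})\le\eta$. For $|\pi|\ge t_0$, success therefore requires
$$\langle\tau\Pi+\xi,\ \pi/|\pi|\rangle>\lambda/16-\sqrt{(j+1)/\eta}=(1-o(1))\lambda/16.$$
The left side has mean zero and variance $\lambda^2/(4d)+j+1=o(\lambda^2)$. This event has probability $o(1)$, uniformly in $\pi$.

For $|\pi|<t_0$, success requires either $|\Pi|<2t_0$ or $L<-\lambda/16-\Lambda^{-1}(\eta)$. The first event has probability at most $(\sqrt e/4)^d$ by (3), and the second has probability $o(1)$. Thus every plan, and hence every planner, earns $o(1)$ uniformly. □

### A.5 THEOREM 5

*Proof.* In both parts the logs are Gaussian-driven with $n=O(d)$ and $\varepsilon=O(d^{-1/2})$. So $\delta_k\to0$, and by Theorem 3 it suffices to find $\lim U_N$.

*Part (a).* Write $\pi=\bar\pi\mathbf 1+\pi^\perp$. The vector $\Pi^\perp$ is a standard Gaussian in dimension $d-1$, and
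$$\Big|\,\|\Pi-\pi\|-\sqrt{\bar\pi^2+\|\Pi^\perp-\pi^\perp\|^2}\,\Big|\le|\bar\Pi|,\qquad\mathbb E|\bar\Pi|\le d^{-1/2}.\tag{7}$$

Fix $0<t<2^{-R}$, and choose $\eta\in(0,1)$ with $te^{\eta/2}<2^{-R}$. For any set $\mathcal C$ of at most $N$ plans, (3) gives
$$\mathbb P\Big(\min_{\pi\in\mathcal C}|\Pi^\perp-\pi^\perp|\le t\sqrt{d-1}\Big)\le N\big(te^{\eta/2}\big)^{d-1}+\mathbb P\big(|\Pi^\perp|^2<(1-\eta)(d-1)\big).\tag{8}$$
The right side tends to zero and does not depend on $\mathcal C$. Every $G^\mu$ is nonincreasing and $\frac12$-Lipschitz, so
$$\limsup U_N\le\sup_\mu G^\mu\big(\lambda\sqrt{\mu^2+t^2}\big).$$
Letting $t\uparrow2^{-R}$ proves the upper bound.

The Gaussian rate–distortion theorem [Cover and Thomas, 2006, Chapter 10] provides sets of at most $N$ points in $\mathbf 1^\perp$ that quantize $\Pi^\perp$ with mean squared error per coordinate tending to $4^{-R}$. For $R=0$, the origin suffices. Together with (8), this shows that the root-mean-square error converges in probability to $2^{-R}$. Add $\mu\mathbf 1$ to every point and use (7). This gives $\liminf U_N\ge G^\mu(\lambda\sqrt{\mu^2+4^{-R}})$ for each $\mu$.

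*Part (b).* For a law $J$ on $\mathcal A^2$ with marginals $J_1,J_2$, let $I(J)$ be its mutual information and put
$$\Theta(J)=G^{J_2}\Big(\lambda\big(\textstyle\int|a-b|^2\,dJ\big)^{1/2}\Big).$$
The space of such laws is compact in the Wasserstein metric, so $\Theta$ is uniformly continuous. The number $c(\alpha,\pi)$ is the value of $\Theta$ at the empirical law of the pairs $(\alpha_t,\pi_t)$. Round all actions to a finite $\eta$-net of $\mathcal A$. This changes $\Theta$ by an amount that vanishes uniformly as $\eta\to0$.

For the upper bound, fix a rounded plan and a joint type $J$, with coordinates $(A,B)$. At most $2^{d\,\mathrm H(A\mid B)}$ rounded logs have joint type $J$ with that plan, where $\mathrm H$ is entropy under $J$. Each has probability at most $2^{-d\,\mathrm H(A)}$. So the type $J$ occurs with probability at most $2^{-dI(J)}$.

There are polynomially many types. By a union bound and the law of large numbers, with probability $1-o(1)$ uniformly in $\mathcal C$, every plan in $\mathcal C$ has a rounded joint type with $I(J)\le R+\eta$ and with $J_1$ within $2\eta$ of $p_1$. Let $d\to\infty$ and then $\eta\to0$. Compactness and lower semicontinuity of $I$ bound $\limsup U_N$ by the stated maximum, and also show that the maximum is attained.

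For the lower bound, first take $J$ with $J_1=p_1$ and $I(J)<R$. Rounding cannot increase mutual information. Draw $N$ plans with i.i.d. coordinates from the rounded $J_2$. The covering lemma [El Gamal and Kim, 2011, Lemma 3.3] states that, with probability tending to one, some plan then has joint type with the rounded log within any fixed tolerance of the rounded $J$. Fixing a good set of plans and letting the tolerances vanish gives $\liminf U_N\ge\Theta(J)$.

If $I(J)=R>0$, mix $J$ with a small multiple of $J_1\otimes J_2$. Convexity of relative entropy makes the mutual information smaller than $R$, and $\Theta$ is continuous. If $R=0$, then $J$ is a product, and one random plan suffices by the law of large numbers. □

### A.6 COROLLARY 6

*Proof.* Put $m=\Lambda(\lambda/2)$ and $x=\lambda\mu$. The objective in Theorem 5(a) is zero for $x\le0$ and decreasing for $x\ge1$. On $(0,1]$ it equals
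$$\Lambda\Big(\Lambda^{-1}(mx)-\sqrt{x^2+\lambda^24^{-R}}\Big).$$
The derivative of $\Lambda^{-1}(mx)$ is $m/\min\{mx,1-mx\}\ge1$, while the derivative of the square root is at most $1$. So the maximum is at $x=1$, which proves the formula.

At $R=0$ the value is at most $\Lambda(-\lambda/2)=\frac12\Gamma^{-1/2}$. At $R=\log_2\lambda$ it is
$$\Lambda(\lambda/2-\sqrt2)\ge1-\tfrac12e^{\sqrt2}\,\Gamma^{-1/2}\ge1-3\Gamma^{-1/2}.$$
Finally, in the Laplace system with $h=0$, the planner $q=p$ earns at most $\lambda\,\mathbb E|\bar\Pi|$, which tends to zero. □
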